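# Differentially Private Contrastive Learning via Synthetic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) contrastive learning by group clipping pays for negatives with noise. Larger groups leave fewer gradients to average, and the noise grows with the number of model parameters. We study how much of this cost privacy requires when running time is unrestricted.

For $N$ records from a finite domain and groups of $S$ augmented views, we construct a pure $\epsilon$-DP mechanism that releases a distribution over whole groups. Let $\kappa$ be the Shannon capacity of the augmentation, and let $m=N\epsilon/(S(\kappa+O(\log N)))$. If $m>1$, a bounded group statistic computed from the release is as accurate in mean square as an average of $m-1$ real groups, up to a small additive term. This holds in every dimension. The statistic may be chosen from the release by any rule fixed in advance, such as a complete training run. For smooth objectives with bounded similarity gradients, at fixed temperature and fixed $\epsilon$, training on the release reaches gradient norm $O(\sqrt{(\kappa+\log N)/N})$ on the full-dataset InfoNCE objective, whatever the number of parameters.

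For augmentations with large capacity and concentrated information density, the threshold $m=1$ is sharp, and the error constant is asymptotically optimal as $m$ grows. On a domain of size $S^4$, constant accuracy for general group statistics takes $O(S\log S)$ records with our mechanism, $\Omega(S^{3/2})$ with Gaussian clipping of groups of this size, and $\Omega(S^2)$ with ordinary synthetic data. The mechanism is not computationally efficient, and its guarantees concern the empirical objective.

## 1. Introduction

Contrastive learning trains an encoder to identify the partner of each sample among a set of negatives. The negatives come from other records, so the loss is a function of a whole group, and per-record clipping no longer controls a record's influence. DP-CLIP [2] clips the gradient of the batch, and Logit-DP [3] clips the gradient of each similarity. DP-GCL, due to Li et al. [1], forms groups of about $S$ records and clips one gradient per group.

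The analysis of DP-GCL exposes a trade-off. Small groups approximate the full objective with gradient error of order $1/\sqrt S$. Large groups leave few gradients to average, so at a fixed privacy budget the noise contributes a term of order $S\sqrt d/N$, for $N$ records and $d$ parameters. The best $S$ gives a bound of order $(\sqrt d/N)^{1/3}$. This leaves open what a private learner must lose when its loss couples $S$ records.

We answer this question for estimating group statistics under pure DP, with no constraint on running time. A budget $\epsilon$ is worth about $N\epsilon/\kappa$ non-private views, arranged in groups of the desired size, as long as they fill more than one group. Here $\kappa$ is the largest amount of information that one augmented view can carry about its record. The model dimension and the number of training steps play no role.

Our mechanism, *Synthetic Group Release (SGR)*, accesses the data once and outputs a distribution over groups. Training is then post-processing. The main difficulty is that training may find and exploit the errors of a synthetic distribution. We prevent this by fitting the base measure of an exponential mechanism by maximum likelihood. The optimality condition of this fit is a Chernoff bound for every function of a group, conditional on the release.

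**Contributions.** All results are for finite sets of records and views.

- We bound the error of a bounded statistic by its sampling variance divided by $m-1$, plus a small term, where $m\approx N\epsilon/(S\kappa)$ exceeds 1. The statistic may depend on the release through any prespecified rule (Theorem 4.1). One release can also serve countably many such rules (Theorem 4.2).
- Under smoothness and bounded similarity gradients, we obtain a convergence bound for contrastive training with no dimension-dependent noise term, whenever $m\ge2$ (Theorem 4.3).
- For augmentations with large capacity and concentrated information density, we prove that $N\epsilon=S\kappa$ is a sharp threshold and that our error constant is asymptotically optimal (Theorem 4.4).
- For general group statistics, we separate SGR polynomially from Gaussian group clipping and from the release of synthetic records (Theorem 4.5).

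## 2. Background

Logarithms are natural, and unmarked norms are Euclidean. For a distribution $P$ and a vector-valued function $g$, we write $Pg$ for the mean and $\operatorname{Var}_P(g)=P\|g-Pg\|^2$.

### 2.1 Differential Privacy

A dataset is a multiset of at most $N$ records from a finite set $\mathcal X$, where $N\ge2$ is public. Two datasets are adjacent if one is obtained by adding a record to the other.

**Definition 2.1 (Differential privacy [4]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all adjacent $D,D'$ and all events $O$. It is $\epsilon$-DP, or pure DP, if $\delta=0$.

### 2.2 DP Contrastive Learning

**Views.** A record is a positive pair. An augmentation maps a record $x$ to a random view with law $\mathcal U_x$ on a finite set $\mathcal V$. A view contains everything the loss reads from that record in one step, including both sides of the pair. We discard views that no record can produce. The *capacity* of the augmentation is

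$$\kappa=\min_R\max_x \operatorname{KL}(\mathcal U_x\|R).$$

By the redundancy–capacity theorem [5], $\kappa$ is also the maximum mutual information between a random record and its view. The minimizer $R$ is the law of the view under a maximizing input distribution $p^\star$, and it has full support.

Without augmentation, $\kappa=\log|\mathcal X|$. A crop that keeps $b$ bits at a data-independent location has $\kappa\le b\log2$. Adding $\mathcal N(0,s^2I)$ to a feature vector of norm at most 1 and quantizing gives $\kappa\le1/(2s^2)$, in any dimension.

**Groups.** Pad $D$ to $N$ slots with a null record $\bot$, whose view is always $\bot$. For $1\le S\le N$, draw $S$ distinct slots uniformly in random order and augment them independently. Let $P_D$ be the law of this group on $\mathcal Z=(\mathcal V\cup\{\bot\})^S$.

Let $s_\theta(u,v)\in[-1,1]$ be the similarity between the anchor side of view $u$ and the positive side of view $v$. The InfoNCE loss of a group at temperature $\tau$ is

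$$\mathcal L_\theta(z)=-\frac1S\sum_i\log\frac{e^{s_\theta(z_i,z_i)/\tau}}{\sum_j e^{s_\theta(z_i,z_j)/\tau}},$$

where both sums omit null views. Write $F_S(\theta)=P_D\mathcal L_\theta$. Taking the group size to be $N$ gives the full-dataset objective $F_N$.

**Group clipping.** At each of $T$ steps, DP-GCL samples records at rate $q$ and splits them into $K=qN/S$ groups. It clips each group gradient to norm $C$ and adds $\mathcal N(0,4C^2\sigma^2I)$ to their sum. Assume that $F_N$ is $L$-smooth with initial gap $F_0$, that $\|\nabla s_\theta\|\le G$, and that every nonzero group gradient is clipped. For fixed positive pairs, Li et al. [1] prove

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_N(\theta_t)\|\le\sqrt{\frac{2LF_0}{T}\Big(1+\frac{4\sigma^2d}{K^2}\Big)}+O\Big(\frac{Ge^{2/\tau}}{\tau\sqrt S}\Big).\tag{1}$$

### 2.3 Threat Model

A trusted curator holds $D$ and publishes a distribution $\nu$ on $\mathcal Z$. The adversary sees all of $\nu$ and knows the mechanism. Privacy must hold for every dataset and every later use of $\nu$. Accuracy is required for uses of the following form.

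**Definition 2.2 (Analysis).** An analysis assigns to each distribution $\nu$ on $\mathcal Z$ a statistic $g_\nu:\mathcal Z\to\mathbb R^d$ with $\|g_\nu(z)\|\le1$ for all $z$. Its error on $D$ is $\|\nu g_\nu-P_Dg_\nu\|$.

The map $\nu\mapsto g_\nu$ need not be continuous or efficient, and $d$ is arbitrary. For example, an analysis may train an encoder on $\nu$ and return the scaled group gradients at all iterates. It cannot read $D$. A *fixed statistic* is an analysis that does not depend on $\nu$.

## 3. Methodology

### 3.1 Motivation

**C.1: Accuracy after adaptation.** A union bound over all encoders brings back the model dimension. We instead need every statistic to be concentrated *conditional on the release*. Choosing a statistic after seeing the release then costs nothing.

**C.2: Paying for one record.** A group carries up to $S\kappa$ nats, and a mechanism that protects it as a unit pays for all of them. We need a score that is sensitive only to the $\kappa$ nats of the changed record.

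The expected log-likelihood of a group addresses both challenges. Exponential tilting connects it to concentration, and the chain rule isolates the contribution of one view.

### 3.2 Likelihood-Calibrated Selection

We first smooth the augmentation. For $x\in\mathcal X\cup\{\bot\}$, let

$$\widetilde{\mathcal U}_x=(1-N^{-3})\,\mathcal U_x+N^{-3}\bar R,\qquad \bar R=\tfrac12(R+\mathcal U_\bot).$$

Let $Q_D$ be the group law with $\widetilde{\mathcal U}$ in place of $\mathcal U$. It has full support and is within total variation $N^{-2}$ of $P_D$. Set

$$\bar\kappa=\kappa+2\log(2N^3),\qquad m=\frac{N\epsilon}{S\bar\kappa},\qquad \Lambda_\nu(D)=\prod_{z\in\mathcal Z}\nu(z)^{mQ_D(z)}.\tag{2}$$

Fix a prior $\pi$ on datasets. Choose finitely many distinct candidates $\nu_j$ and positive weights $\lambda_j$, summing to 1, to maximize

$$\mathbb E_{D\sim\pi}\log\sum_j\lambda_j\Lambda_{\nu_j}(D).\tag{3}$$

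This step does not use the private data. On input $D$, the mechanism $\mathcal M_\pi$ outputs $\nu_j$ with probability proportional to $\lambda_j\Lambda_{\nu_j}(D)$. It is an exponential mechanism [6] with score $Q_D\log\nu_j$.

**Definition 3.1.** Let $\rho$ be a distribution on datasets and $\nu$ a distribution on $\mathcal Z$. The pair $(\rho,\nu)$ is *$m$-concentrated* if

$$\mathbb E_{D\sim\rho}\,e^{mQ_Df}\le(\nu e^f)^m\qquad\text{for every }f:\mathcal Z\to\mathbb R.\tag{4}$$

For integer $m$, replacing $Q_D$ by the empirical distribution of $m$ independent groups from $\nu$ would turn (4) into an equality.

**Theorem 3.1 (Posterior concentration).** *For every prior $\pi$, the maximum in (3) is attained. Let $\rho_j$ be the posterior of $D\sim\pi$ given $\mathcal M_\pi(D)=\nu_j$. Then $(\rho_j,\nu_j)$ is $m$-concentrated, and $\nu_j=\mathbb E_{D\sim\rho_j}Q_D$.*

If (4) failed for some $f$, adding the candidate proportional to $\nu_je^f$ would increase (3). This proof and all others are given in Appendix A.

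The last identity describes how to sample from the release. For each group, draw a new synthetic dataset from $\rho_j$, and then draw the group from that dataset. The views within a synthetic group are therefore dependent.

### 3.3 Removing the Prior

**Theorem 3.2 (Worst-case transfer).** *Let $\phi(\nu,D)$ be real-valued, and suppose that $\mathbb E_{D\sim\rho}\phi(\nu,D)\le c_0$ for every $m$-concentrated pair $(\rho,\nu)$. For every $\xi>0$, some finite mixture $\mathcal M$ of the mechanisms $\mathcal M_\pi$ satisfies*

$$\mathbb E_{\nu\sim\mathcal M(D)}\phi(\nu,D)\le c_0+\xi\qquad\text{for every }D.$$

This is a minimax argument. We apply it with $\phi$ measuring the error of the intended analyses, so the final guarantees assume no prior.

**Algorithm 1: SGR Workflow**

*Input:* dataset $D$; public $N$, $S$, $\epsilon$, augmentation $\mathcal U$, and analyses.

1. Without reading $D$, find the mixture in Theorem 3.2 and draw a prior $\pi$ from it.
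2. Without reading $D$, find candidates $\nu_j$ and weights $\lambda_j$ that maximize (3).
3. Draw $j$ with probability proportional to $\lambda_j\exp(mQ_D\log\nu_j)$.

*Output:* $\nu_j$.

### 3.4 Privacy Analysis

**Theorem 3.3 (Privacy of SGR).** *For every prior $\pi$, the mechanism $\mathcal M_\pi$ is $\epsilon$-DP on all datasets, including those outside the support of $\pi$. Hence Algorithm 1 is $\epsilon$-DP.*

An added record enters a group with probability $S/N$. When it does, its effect on the score lies in an interval of length $\bar\kappa$ that is the same for all candidates. The privacy loss is therefore at most $mS\bar\kappa/N=\epsilon$.

## 4. Results Analysis

### 4.1 Overall Accuracy

**Theorem 4.1 (Main theorem).** *Suppose that $m>1$, with $m$ as in (2). For every analysis, there is an $\epsilon$-DP instance of SGR such that, for every dataset $D$,*

$$\mathbb E\|\nu g_\nu-P_Dg_\nu\|^2\le\frac{\mathbb E\operatorname{Var}_{P_D}(g_\nu)+9m/N^2}{m-1}.$$

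*Both expectations are over the released $\nu$.*

The leading term is the error of an average of $m-1$ real groups, drawn independently after the statistic has been chosen. A single release can also serve many analyses.

**Theorem 4.2 (Simultaneous accuracy).** *Let $(g^a)$ be a countable family of analyses, with weights $w_a>0$ and $\sum_aw_a\le1$. There is an $\epsilon$-DP instance of SGR with the following property. For every $D$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$, every $a$ satisfies*

$$\|\nu g^a_\nu-P_Dg^a_\nu\|\le6\sqrt{\frac{\ell_a\operatorname{Var}_{P_D}(g^a_\nu)}{m}}+\frac{91\ell_a}{m}+\frac8{N^2},\qquad \ell_a=2\log\frac4{w_a\zeta}.\tag{5}$$

Up to constants, this is Bernstein's inequality for $m$ real groups. Training under $H$ prespecified hyper-parameter settings gives $\ell_a=O(\log(H/\zeta))$ and uses no further privacy budget. One may also enumerate all programs that define analyses by a prefix-free code. A $b$-bit program then has $\ell_a=O(b+\log(1/\zeta))$, even if it is selected after the release.

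### 4.2 Convergence of Contrastive Training

Starting from a public $\theta_0$, run gradient descent on synthetic groups:

$$\theta_{t+1}=\theta_t-\frac1L\,\nu\nabla\mathcal L_{\theta_t}.$$

**Theorem 4.3 (Convergence of SGR).** *Assume that $m\ge2$ and that $\|\nabla s_\theta(u,v)\|\le G$ for all $\theta,u,v$. Put $B=2G/\tau$ and $\gamma=4(\sqrt5e^{2/\tau}+1)G/\tau$. For every $T$, there is an $\epsilon$-DP instance of SGR such that the following hold on every dataset of $N$ records. In each case, $F_0$ is the initial gap of the stated objective.*

*(a) If $F_S$ is $L$-smooth, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_S(\theta_t)\|^2\le\frac{2LF_0}T+\frac{B^2}{m-1}+\frac{18B^2}{N^2}.$$

*(b) If $F_N$ is $L$-smooth, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_N(\theta_t)\|^2\le\frac{2LF_0}T+\frac{3\gamma^2}S.$$

Up to constants, the square root of the bound in (b) is (1) with $\sigma=0$. More negatives improve this bound throughout the range $S\le N\epsilon/(2\bar\kappa)$. When $S=\lfloor N\epsilon/(2\bar\kappa)\rfloor$ lies in $[1,N]$ and $T$ is large, the root-mean-square gradient norm is $O(\gamma\sqrt{\bar\kappa/(N\epsilon)})$.

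The factor $e^{2/\tau}$ in $\gamma$ comes from comparing a group with the full dataset. Part (a) has no such factor.

### 4.3 Optimality

Let $\omega$ be the variance of the information density $\log(\mathcal U_x(v)/R(v))$, where $x\sim p^\star$ and $v\sim\mathcal U_x$. Consider a sequence of problems with

$$S\to\infty,\qquad \log N+\epsilon+\sqrt\omega=o(\kappa),\qquad \frac{N\epsilon}{S\kappa}\to r\in(0,\infty).\tag{6}$$

The condition on $\omega$ holds without augmentation, where $\omega=0$. It also holds when a fixed channel of positive capacity acts independently on a growing number of coordinates, since $\kappa$ and $\omega$ are both proportional to that number.

In this regime $m\to r$. For $r>1$, Theorem 4.1 gives mean squared error at most $(1+o(1))\operatorname{Var}_{P_D}(g)/(r-1)+O(N^{-2})$.

**Theorem 4.4 (Capacity is necessary).** *In each case below, there are a fixed statistic $g$ and a family of datasets. The variance bound holds throughout the family, and every $\epsilon$-DP estimator of $P_Dg$ incurs the stated error on some member.*

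*(a) For every sequence satisfying (6) with $r<1$, the variance is $o(1)$ and the mean squared error is at least $1-o(1)$.*

*(b) For every sequence satisfying (6), the variance is at most $1/S$ and the mean squared error is at least $(1-o(1))/(rS)$.*

*(c) For every $r$, along some sequence satisfying (6), $g$ is an InfoNCE gradient with cosine similarity. Its variance is at most $(1+4/r+o(1))/S$, and the mean squared error is at least $(1-o(1))/(rS)$.*

Below the threshold $N\epsilon=S\kappa$, no constant multiple of the variance bounds the private error. Above it, the best worst-case multiple lies between $1/r$ and $1/(r-1)$. For large $r$, InfoNCE gradients attain the same leading constant.

### 4.4 Comparison with Group Clipping and Synthetic Records

A *group-clipping mechanism* samples, groups, clips and adds noise as in Section 2.2, with expected group size $qN/K\ge S$. Its privacy is certified by the Rényi accountant of [1]. It may replace the gradient by any adaptively chosen function of a group, and may post-process its transcript arbitrarily.

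A *synthetic-record mechanism* is any DP mechanism that releases a distribution on records or a dataset. Its group law $\nu$ is obtained by independent sampling, or by sampling without replacement from the released dataset.

A class of mechanisms *succeeds* if, for every analysis, some member has mean squared error at most $1/10$ on all datasets.

**Theorem 4.5 (Separations).** *Let $S$ be sufficiently large, and let $N$ be even with $S\le N\le S^2/7$. Take $|\mathcal X|=S^4$, no augmentation, $\epsilon=1$, and $\delta=1/(N\log N)$.*

*(a) SGR succeeds, with pure DP, if $N\ge210\,S\log S$.*

*(b) Group-clipping mechanisms with $(\epsilon,\delta)$-DP fail if $N\le S^{3/2}$, even for a fixed statistic.*

*(c) Synthetic-record mechanisms with $(\epsilon,\delta)$-DP fail throughout the range of $N$.*

Part (c) explains why SGR synthesizes whole groups. If real groups often contain duplicates, a synthetic dataset must commit to particular records that repeat. An analysis can find those records, and privacy makes it unlikely that they are real. A distribution over groups can reproduce the duplicates without committing to their identity.

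## 5. Discussion and Limitations

**Running time.** SGR optimizes over distributions on all datasets, and we report no experiments. Assuming one-way functions, it cannot in general be implemented with efficient sampling in time polynomial in $N$ and the record length. Such an implementation would produce private synthetic data accurate for all two-way marginals, which Ullman and Vadhan rule out [7]. Efficient versions for particular encoders remain possible.

**Size of the capacity.** Theorem 4.1 requires $N\epsilon>S\bar\kappa$. For raw images this calls for very large datasets. The bound is most favorable for short records, compressed features or strong augmentations, combined with large models.

**Scope of the utility analysis.** Theorem 4.3 concerns stationary points of the empirical objective, as does (1). It gives neither global optimality nor a population guarantee. Analyses must be specified in advance, individually or through a weighted family. Apart from Theorem 4.4(c), our lower bounds use general group statistics.

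**Approximate privacy.** The sharp dependence on $\kappa$ is proved only for pure DP. We do not determine it for $\delta>0$.

**User-level privacy.** A user with boundedly many pairs can be treated as one record, whose augmentation selects one pair at random and augments it. By convexity of KL divergence, this does not increase $\kappa$. The upper bounds then hold at the user level, for groups drawn from distinct users.

## 6. Related Work

### 6.1 Private Contrastive Learning and Group Clipping

The methods of [1, 2, 3] are practical algorithms that perturb every gradient step. DP-GCL is the closest work, and our sampling estimate for InfoNCE adapts its proof, which follows Yuan et al. [8]. Group clipping is an instance of sample-and-aggregate [9]. Recent work on private U-statistics [10] and black-box functions [11, 12] privatizes a given function. Our statistics may be chosen from the release, and their dimension does not enter the bound.

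### 6.2 Private Query Release

Private multiplicative weights [13] answers many linear queries with an error that depends on the logarithm of the domain size. Ullman [14] extends it to convex minimization. Treating disjoint groups as records in $\mathcal X^S$ gives a sample bound that grows as $S^{3/2}$ under approximate DP.

For pure DP and linear queries, Nikolov [15] obtained the optimal worst-case Euclidean rate, and Fitzsimons [16] obtained the conjectured maximum-error rate. Zou [17] gives a polynomial-time mechanism with the same dependence on the dataset size, and Ghazi et al. [18] study relative error. For $S=1$, fixed queries and no augmentation, our theorems recover the rates of [15, 16] up to the $\log N$ term in $\bar\kappa$. We claim no novelty for that case.

### 6.3 Information-Theoretic Tools

Problem (3) is a nonparametric maximum-likelihood problem, with the optimality condition studied by Lindsay [19]. Its solution is an information bottleneck encoder [20] for the channel from datasets to groups. Related stability conditions appear in deterministic annealing [21] and in strong data-processing inequalities [22]. Mir [23] observed that rate–distortion optimizers are exponential mechanisms.

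Theorem 3.2 follows the minimax pattern that Sandroni [24] used for forecast tests. The Gaussian averaging in Theorem 4.2 is due to Catoni and Giulini [25], and Lemma A.3 uses Feinstein's greedy construction [26]. Our contribution is to show that this one encoder is both private at the rate set by the augmentation's capacity and accurate for statistics chosen from its output.

## 7. Conclusion

On finite domains and with unrestricted computation, one pure DP release can stand in for about $N\epsilon/(S\bar\kappa)$ real groups whenever this number exceeds one. The guarantee extends to prespecified training procedures and does not depend on the model dimension. In the regime (6), the threshold and the leading error constant are optimal. Approaching this guarantee efficiently for structured encoders remains open.

## Appendix A. Proofs

Write $\eta=N^{-2}$. Since $Q_D$ and $P_D$ are within total variation $\eta$, every statistic with $\|g\|\le1$ satisfies

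$$\|Q_Dg-P_Dg\|\le2\eta,\qquad \operatorname{Var}_{Q_D}(g)\le Q_D\|g-P_Dg\|^2\le\operatorname{Var}_{P_D}(g)+4\eta.\tag{7}$$

We use two further facts. The Donsker–Varadhan inequality states that $P'f\le\operatorname{KL}(P'\|P)+\log Pe^f$. Also, if $\|\psi\|\le b$, the sum of $\psi$ over $k$ views drawn from slots without replacement has variance at most $kb^2$, because distinct terms have nonpositive covariance.

### A.1 Construction and Privacy

**Lemma A.1.** *If $(\rho,\nu)$ is $m$-concentrated, then $\nu=\mathbb E_\rho Q_D$, and every vector-valued $g$ satisfies*

$$(m-1)\,\mathbb E_\rho\|Q_Dg-\nu g\|^2\le\mathbb E_\rho\operatorname{Var}_{Q_D}(g).$$

*Proof.* Let $h$ be scalar with $\nu h=0$. Expanding (4) with $f=sh$ around $s=0$ gives

$$sm\,\mathbb E_\rho Q_Dh+\frac{s^2m^2}2\mathbb E_\rho(Q_Dh)^2\le\frac{s^2m}2\nu h^2+O(|s|^3).$$

Both signs of $s$ are allowed, so $\mathbb E_\rho Q_Dh=0$. As $h$ is arbitrary, $\nu=\mathbb E_\rho Q_D$. The second-order terms now give

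$$m\,\mathbb E_\rho(Q_Dh)^2\le\nu h^2=\mathbb E_\rho\big[\operatorname{Var}_{Q_D}(h)+(Q_Dh)^2\big].$$

Sum over the coordinates of $g-\nu g$. ∎

**Proof of Theorem 3.1.** There are finitely many datasets, so we regard $\Lambda_\nu$ as a finite vector. The map $\nu\mapsto\Lambda_\nu$ is continuous on the simplex. Its image therefore has a compact convex hull, each point of which is a finite mixture.

The function $\Phi\mapsto\mathbb E_\pi\log\Phi(D)$ is upper semicontinuous on this hull and is finite somewhere. It has a maximizer $\Phi=\sum_j\lambda_j\Lambda_{\nu_j}$. At least one $\nu_j$ has full support, since otherwise $\Phi=0$. Thus $\Phi(D)>0$ for every $D$.

Define $\Psi(\nu)=\mathbb E_\pi[\Lambda_\nu(D)/\Phi(D)]$. The derivative of the objective from $\Phi$ toward $\Lambda_\nu$ is $\Psi(\nu)-1$, so $\Psi(\nu)\le1$ for all $\nu$. Since $\sum_j\lambda_j\Psi(\nu_j)=1$, every candidate has $\Psi(\nu_j)=1$. By Bayes' rule,

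$$\rho_j(D)=\pi(D)\Lambda_{\nu_j}(D)/\Phi(D).$$

Given $f$, let $\nu'(z)=\nu_j(z)e^{f(z)}/(\nu_je^f)$. Then $\Lambda_{\nu'}(D)=\Lambda_{\nu_j}(D)\,e^{mQ_Df}/(\nu_je^f)^m$, and so

$$1\ge\Psi(\nu')=\frac{\mathbb E_{\rho_j}e^{mQ_Df}}{(\nu_je^f)^m}.$$

This is (4). Lemma A.1 gives $\nu_j=\mathbb E_{\rho_j}Q_D$. ∎

**Proof of Theorem 3.2.** Let $y_\pi(D)=\mathbb E_{\nu\sim\mathcal M_\pi(D)}\phi(\nu,D)$. Conditioning on the output and applying Theorem 3.1 gives $\langle\pi,y_\pi\rangle\le c_0$ for every $\pi$.

Suppose that the convex hull of the vectors $y_\pi$ misses the open convex set $O=\{y:y(D)<c_0+\xi\text{ for all }D\}$. Then a nonzero linear functional separates the two sets. It is bounded above on $O$, so its coefficients are nonnegative and can be normalized to a prior $\pi$. Separation gives $\langle\pi,y\rangle\ge c_0+\xi$ throughout the hull, which fails at $y=y_\pi$. Hence some finite mixture lies in $O$. ∎

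**Proof of Theorem 3.3.** Let $D'$ be obtained by adding $x$ to $D$. Arrange the padded datasets to differ in one slot, which holds $\bot$ in $D$ and $x$ in $D'$. Couple the two groups by using the same slots and the same views of all other records. The changed slot is drawn with probability $S/N$. Condition on its position $i$ and on the other views $z_{-i}$.

Fix a candidate $\nu$, and let $\mu=\nu(\cdot\mid z_{-i})$. Factor $\nu(z)=\nu(z_{-i})\mu(z_i)$. The conditional expected change in $\log\nu(z)$ is

$$H(\widetilde{\mathcal U}_\bot)-H(\widetilde{\mathcal U}_x)+\operatorname{KL}(\widetilde{\mathcal U}_\bot\|\mu)-\operatorname{KL}(\widetilde{\mathcal U}_x\|\mu),\tag{8}$$

where $H$ denotes entropy.

By Theorem 3.1, $\nu$ is a mixture of products of the laws $\widetilde{\mathcal U}_y$. Thus $\mu$ is a mixture of these laws, and $\mu\ge N^{-3}\bar R$. By convexity,

$$0\le\operatorname{KL}(\widetilde{\mathcal U}_y\|\mu)\le\operatorname{KL}(\widetilde{\mathcal U}_y\|\bar R)+\log N^3\le\operatorname{KL}(\mathcal U_y\|\bar R)+\log N^3.$$

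The right side is at most $\kappa+\log(2N^3)$ for $y=x$, and equals $\log(2N^3)$ for $y=\bot$. So (8) lies in an interval of length $\bar\kappa$ that depends on neither $\nu$ nor $z_{-i}$.

It follows that the numbers $\Delta_j=\log(\Lambda_{\nu_j}(D')/\Lambda_{\nu_j}(D))$ lie in one interval of length $mS\bar\kappa/N=\epsilon$. Let $p_j$ and $p'_j$ be the output probabilities on $D$ and $D'$. Then

$$\frac{p'_j}{p_j}=\frac{e^{\Delta_j}}{\sum_kp_ke^{\Delta_k}}\in[e^{-\epsilon},e^\epsilon].$$

Data-independent mixtures preserve this bound. ∎

### A.2 Accuracy

**Proof of Theorem 4.1.** Take

$$\phi(\nu,D)=\|\nu g_\nu-Q_Dg_\nu\|^2-\frac{\operatorname{Var}_{Q_D}(g_\nu)}{m-1}.$$

For a given pair $(\rho,\nu)$, the statistic $g_\nu$ is fixed. Lemma A.1 therefore allows $c_0=0$ in Theorem 3.2. Take $\xi=\eta$.

The errors relative to $Q_D$ and $P_D$ are both at most 2 and differ by at most $2\eta$, so their squares differ by at most $8\eta$. By (7),

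$$\mathbb E\|\nu g_\nu-P_Dg_\nu\|^2\le\frac{\mathbb E\operatorname{Var}_{P_D}(g_\nu)+4\eta}{m-1}+9\eta.$$

The claim follows from $4+9(m-1)\le9m$. ∎

**Proof of Theorem 4.2.** Fix an $m$-concentrated pair $(\rho,\nu)$, a statistic $g$, and $\ell\ge1$. Put

$$\beta=\ell/m,\qquad h=g-\nu g,\qquad b=\|h\|^2\in[0,4],\qquad V=\nu b,\qquad \Delta=Q_Dh.$$

*Comparing variances.* On $[0,4]$, we have $e^{b/4}\le1+b/2$ and $e^{-b/4}\le1-b/8$. Apply (4) with $f=\pm b/4$, followed by Markov's inequality. Under $D\sim\rho$, each of the following fails with probability at most $e^{-\ell}$:

$$Q_Db\le2V+4\beta,\qquad V\le2Q_Db+8\beta.\tag{9}$$

*Bounding the mean.* For a vector $u$, define

$$\psi_D(u)=\langle u,\Delta\rangle-\tfrac12(Q_D+\nu)\langle u,h\rangle^2.$$

Apply (4) with $f=\langle u,h\rangle-\langle u,h\rangle^2/2$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $\mathbb E_\rho e^{m\psi_D(u)}\le1$.

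Let $W=3V+4\beta$ and $\Gamma_0=\mathcal N(0,I/(mW))$. Neither depends on $D$. Thus $\Gamma_0e^{m\psi_D}\le e^\ell$ except with probability $e^{-\ell}$. Suppose that this and (9) hold, so that $(Q_D+\nu)b\le W$. Donsker–Varadhan, applied to $\mathcal N(u_0,I/(mW))$ and $\Gamma_0$, gives

$$m\langle u_0,\Delta\rangle-\frac{mW}2\Big(\|u_0\|^2+\frac1{mW}\Big)\le\frac{mW}2\|u_0\|^2+\ell.$$

Choosing $u_0=\Delta/(2W)$ yields $\|\Delta\|^2\le6W\beta$.

By (9), $W\le6Q_Db+28\beta$. Also $Q_Db=\operatorname{Var}_{Q_D}(g)+\|\Delta\|^2$ and $\|\Delta\|\le2$. Hence

$$\|\Delta\|^2\le36\beta\operatorname{Var}_{Q_D}(g)+72\beta\|\Delta\|+168\beta^2,$$

and so $\|\Delta\|\le6\sqrt{\beta\operatorname{Var}_{Q_D}(g)}+85\beta$. Now use (7) and $12\sqrt{\beta\eta}\le6\beta+6\eta$. We obtain the bound (5), with $\ell$ in place of $\ell_a$, with $\rho$-probability at least $1-3e^{-\ell}$.

*Combining the analyses.* Let $\ell_a^\star(\nu,D)$ be the least $\ell\ge1$ for which this bound holds for $g^a_\nu$. It is at most $\max\{1,m\}$. Integrating the tail bound gives

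$$\mathbb E_\rho e^{\ell_a^\star/2}\le e^{1/2}+3e^{-1/2}<3.5.$$

Apply Theorem 3.2 to $\phi=\sum_aw_ae^{\ell_a^\star/2}$ with $\xi=1/2$. Then $\mathbb E\phi\le4$ on every dataset. With probability at least $1-\zeta$ we have $\phi\le4/\zeta$, which implies $\ell_a^\star\le\ell_a$ for all $a$. ∎

### A.3 Convergence

The next lemma adapts the estimate in [1] to mean squared error and random views.

**Lemma A.2.** *If $\|\nabla s_\theta\|\le G$ and $D$ has $N$ records, then $P_D\|\nabla\mathcal L_\theta-\nabla F_N(\theta)\|^2\le\gamma^2/S$.*

*Proof.* Let $\mu$ be the law of the view of a uniformly random record. Set

$$w(u,v)=e^{s_\theta(u,v)/\tau},\qquad \alpha(u)=\mathbb E_{v\sim\mu}[w(u,v)\nabla s_\theta(u,v)],\qquad \beta(u)=\mathbb E_{v\sim\mu}w(u,v).$$

Let $h(u)=(\alpha(u)/\beta(u)-\nabla s_\theta(u,u))/\tau$, so that $\|h\|\le2G/\tau$.

Condition on the slot and view at one position of the group, and consider the group average of a function bounded by $b$. Its conditional mean and its $\mu$-mean both put weight at least $1-1/S$ on the average over the other records. They therefore differ by at most $2b/S$. The conditional variance is at most $b^2/S$, so the root-mean-square error is at most $b\sqrt{5/S}$.

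Apply this to the group averages $\hat\alpha$ and $\hat\beta$ for that anchor. Since $\|\hat\alpha/\hat\beta\|\le G$ and $\beta\ge e^{-1/\tau}$,

$$\|\hat\alpha/\hat\beta-\alpha/\beta\|\le e^{1/\tau}\big(\|\hat\alpha-\alpha\|+G|\hat\beta-\beta|\big).$$

The right side has root mean square at most $2\sqrt{5/S}\,Ge^{2/\tau}$. Moreover, the group average of $h$ is within $2G/(\tau\sqrt S)$ of $\mu h$ in root mean square. Thus $\nabla\mathcal L_\theta$ is within $\gamma/(2\sqrt S)$ of $\mu h$ in root mean square.

The same bound for group size $N$, with Jensen's inequality, gives $\|\nabla F_N(\theta)-\mu h\|\le\gamma/(2\sqrt N)$. The triangle inequality completes the proof. ∎

**Proof of Theorem 4.3.** The iterates are functions of $\nu$, and $\|\nabla\mathcal L_\theta\|\le B$. Hence $g_\nu=(\nabla\mathcal L_{\theta_t})_{t<T}/(B\sqrt T)$ is an analysis. For $m\ge2$, Theorem 4.1 gives

$$\frac1T\sum_{t<T}\mathbb E\|\nu\nabla\mathcal L_{\theta_t}-\nabla F_S(\theta_t)\|^2\le\frac1T\sum_{t<T}\frac{\mathbb E\operatorname{Var}_{P_D}(\nabla\mathcal L_{\theta_t})}{m-1}+18B^2\eta.\tag{10}$$

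For an $L$-smooth $F$, put $e_t=\nu\nabla\mathcal L_{\theta_t}-\nabla F(\theta_t)$. Smoothness gives

$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2-\|e_t\|^2}{2L}.$$

After summing over $t$, it remains to bound the average of $\mathbb E\|e_t\|^2$.

For (a), use (10) and the variance bound $B^2$. For (b), use

$$\|e_t\|^2\le2\|\nu\nabla\mathcal L_{\theta_t}-\nabla F_S(\theta_t)\|^2+2\|\nabla F_S(\theta_t)-\nabla F_N(\theta_t)\|^2.$$

By Lemma A.2, the variance and squared bias of the group gradient sum to at most $\gamma^2/S$. With (10), the average of $\mathbb E\|e_t\|^2$ is at most $2\gamma^2/S+36B^2\eta$. This is at most $3\gamma^2/S$, because $6B\le\gamma$. ∎

### A.4 Lower Bounds

**Lemma A.3.** *For any $1\le S\le N$ and $\alpha\in(0,1)$, there are datasets $D_1,\dots,D_M$ of $N$ records and disjoint sets $A_1,\dots,A_M$ of groups such that $P_{D_j}(A_j)\ge1-\alpha$ and*

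$$\log M\ge S(\kappa-\log N)-\sqrt{2S\omega/\alpha}-\log(2/\alpha).$$

*Proof.* Let $h=S(\kappa-\log N)-\sqrt{2S\omega/\alpha}$, and define

$$E_D=\{z\in\mathcal V^S:P_D(z)\ge e^hR^{\otimes S}(z)\}.$$

Then $R^{\otimes S}(E_D)\le e^{-h}$.

Draw the $N$ records independently from $p^\star$, so that $\mathbb EP_D=R^{\otimes S}$. If a group $z$ comes from the records $x_1,\dots,x_S$, then $P_D(z)\ge N^{-S}\prod_i\mathcal U_{x_i}(z_i)$. The terms $\log(\mathcal U_{x_i}(z_i)/R(z_i))$ are independent, with mean $\kappa$ and variance $\omega$. Chebyshev's inequality gives $\mathbb EP_D(E_D)\ge1-\alpha/2$.

Choose datasets greedily. Set $A_j=E_{D_j}\setminus\bigcup_{i<j}A_i$, and continue as long as some choice has $P_{D_j}(A_j)\ge1-\alpha$. Let $A$ be the union of the sets at termination. Every $D$ of size $N$ then has $P_D(E_D)-P_D(A)<1-\alpha$. Averaging gives $\alpha/2<R^{\otimes S}(A)\le Me^{-h}$. ∎

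**Proof of Theorem 4.4.** All statistics below satisfy $\|g\|_1\le1$. Euclidean projection onto the unit $\ell_1$ ball preserves privacy and does not increase the error. We may therefore assume that the estimator satisfies $\|\hat g\|_1\le1$. Take $\alpha=\kappa^{-1/2}+\sqrt\omega/\kappa=o(1)$.

*(a)* Lemma A.3 gives $\log M\ge(1-o(1))S\kappa$. Let $g$ equal the basis vector $e_j$ on $A_j$, and let it be 0 elsewhere. Then $\operatorname{Var}_{P_{D_j}}(g)\le P_{D_j}\|g-e_j\|^2\le2\alpha$.

Each $D_j$ is $N$ additions away from the empty dataset, so

$$\frac1M\sum_j\mathbb E|\hat g_j(D_j)|\le\frac{e^{N\epsilon}}M\,\mathbb E\|\hat g(\emptyset)\|_1=o(1),$$

where we used $r<1$. The $j$-th coordinate of $P_{D_j}g$ is at least $1-\alpha$. By Jensen's inequality, some $D_j$ has mean squared error at least $1-o(1)$.

*(b)* Apply Lemma A.3 with one record and one view. After discarding extra codewords, we obtain $M$ records with $\log M=(1-o(1))\kappa$. Each is decoded from its view with probability at least $1-\alpha$. Define

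$$g(z)=\frac1S\sum_ie_{\operatorname{dec}(z_i)},$$

where an undecoded view contributes zero. Its variance is at most $1/S$.

Set $c=\lfloor(\log M-2\log N)/\epsilon\rfloor$ and $k=\lfloor N/c\rfloor$. By (6), $k=(1+o(1))rS$ and $kc/N\to1$. Choose distinct codeword indices $a_1,\dots,a_k$ uniformly, and let $D$ contain $c$ copies of each corresponding record. Coordinate $a_j$ of $P_Dg$ is at least $(1-\alpha)c/N$.

Let $D^{-j}$ omit the copies of record $a_j$. Given the other indices, $D^{-j}$ is fixed and $a_j$ is uniform on $M-k+1$ values. Therefore

$$\mathbb E|\hat g_{a_j}(D)|\le e^{c\epsilon}\,\mathbb E|\hat g_{a_j}(D^{-j})|\le\frac{e^{c\epsilon}}{M-k+1}\le\frac2{N^2}.\tag{11}$$

Averaged over $D$, the mean squared error is at least

$$k\big((1-\alpha)c/N-2/N^2\big)^2=\frac{1-o(1)}{rS}.$$

*(c)* Take an even $k=(1+o(1))rS$, and set $\epsilon=1$, $c=S$, $N=kc$ and $M=\lceil N^2e^c\rceil$. Records are pairs $(a,y)\in[M]\times\{\pm1\}$, without augmentation. Then $\kappa=\log(2M)$, and (6) holds.

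Embed the anchor $a$ as $(\cos\theta_a,\sin\theta_a)$ and the positive $y$ as $(0,y)$. At $\tau=1$ and $\theta=0$, the gradient on a group $((a^{(i)},y^{(i)}))_{i\le S}$ is

$$g=\frac1S\sum_i(\bar y-y^{(i)})\,e_{a^{(i)}},\qquad \bar y=\frac1S\sum_iy^{(i)}.$$

Since $S^{-1}\sum_i(y^{(i)}-\bar y)^2\le1$, we have $\|g\|_1\le1$.

Let $D$ contain $c$ copies of $(a_j,(-1)^j)$ for each $j\le k$, with distinct uniform indices $a_j$. Two positions share an anchor with probability at most $1/k$. Expanding the square gives $P_D\|g\|^2\le1/S+4/k$.

The signs in $D$ are balanced. Conditional on the record at position $i$, we therefore have $y^{(i)}\,\mathbb E\bar y\le1/S$. Thus coordinate $a_j$ of $P_Dg$ has magnitude at least $(1-1/S)/k$. The bound (11) applies unchanged and gives mean squared error at least $(1-o(1))/k$. ∎

**Proof of Theorem 4.5.**

*(a)* Here $\bar\kappa=4\log S+2\log(2N^3)\le17\log S$, so $m\ge12$. Theorem 4.1 bounds the error by $1/11+O(N^{-2})\le1/10$.

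*(b)* The accountant of [1] reports

$$\inf_{a>1}\Big\{T\varepsilon(a)+\frac{\log(1/\delta)-\log a}{a-1}+\log\frac{a-1}a\Big\}.$$

Here $\varepsilon(a)$ is at least the order-$a$ Rényi divergence of $(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)$ from $\mathcal N(0,\sigma^2)$. That divergence is at least the KL divergence, which is at least $q^2/(2\sigma^2)$ by Donsker–Varadhan with $f(y)=qy/\sigma^2$.

The sum of the last two terms has derivative $\log(\delta a)/(a-1)^2$, so its minimum is $\log(1-\delta)\ge-\log2$. Certification at $\epsilon=1$ therefore implies $Tq^2/(2\sigma^2)\le1+\log2<2$.

Apply Lemma A.3 with $\alpha=0.1$ and $\omega=0$. It gives $\log M\ge2S\log S-3$. Use the statistic $g$ from the proof of Theorem 4.4(a), and run the mechanism on $D_J$ for a uniform $J\in[M]$.

Each clipped sum has norm at most $KC$. Given the past and $J$, the law of the noisy sum thus has KL divergence at most $K^2/(8\sigma^2)$ from pure noise. By the chain rule,

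$$I(J;\text{transcript})\le\frac{TK^2}{8\sigma^2}\le\frac{N^2}{4S^2}\cdot\frac{Tq^2}{2\sigma^2}\le\frac S2.$$

By Fano's inequality, $J$ can be recovered with probability at most $(S/2+\log2)/\log M=o(1)$.

On the other hand, $\|P_{D_j}g-e_j\|\le\sqrt2\alpha<0.15$. Mean squared error at most $1/10$ would give $\|\hat g-e_J\|<0.65<1/\sqrt2$ with probability at least $0.6$. The nearest basis vector would then recover $J$, a contradiction.

*(c)* Given $\nu$, let $\mu$ be its first marginal, and define

$$H_\nu=\{x\in\mathcal X:\mu(x)\ge1/(10S^2)\}.$$

Then $|H_\nu|\le10S^2$. Consider the scalar analysis

$$g_\nu(z)=\mathbf 1[z\text{ contains two equal non-null records}]-\mathbf 1[z\text{ meets }H_\nu].$$

For a synthetic-record mechanism, two given positions both equal $x$ with probability at most $\mu(x)^2$. Hence

$$\nu g_\nu\le\binom S2\sum_{x\in\mathcal X\setminus H_\nu}\mu(x)^2\le\frac1{20}.$$

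Let $D$ contain two copies of each of $N/2$ distinct uniform records $a_1,\dots,a_{N/2}$. After $i$ draws without a duplicate, the next draw creates one with probability at least $i/N$. A real group thus has no duplicate with probability at most $e^{-S(S-1)/(2N)}\le e^{-3}<1/20$.

Remove the two copies of $a_1$ and apply $(1,\delta)$-DP twice. As in (11),

$$\Pr[a_1\in H_\nu]\le e^2\,\frac{10S^2}{S^4-N}+(1+e)\delta=o(1/S).$$

By symmetry and a union bound, a real group meets $H_\nu$ with probability $o(1)$. Therefore $\mathbb E[P_Dg_\nu-\nu g_\nu]\ge0.9-o(1)$, and some dataset has mean squared error greater than $1/10$. ∎
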